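\documentclass[10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Growth of the minimum in the calculus of variations\\
with delta derivatives of large order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $m_r$ be the infimum of the $L^p$ norm of the $r$th delta derivative
among functions that move from rest at $0$ to rest at $1$ on an infinite
compact time scale $\T$. We prove that $m_r^{1/r}/r\to 4/(e|\T|)$, where
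$|\T|$ is the Lebesgue measure, and that the growth of $m_r$ determines
the upper box dimension of $\T$. For time scales of measure zero with a
continuous, nonzero local Minkowski content in dimension $d\in(0,1)$, we
compute the limit of $m_r^{1/r}/r^{1/d}$. The constant changes form at
$d=1/2$.
\end{abstract}


\section{Introduction}

Euler--Lagrange equations with higher-order delta or nabla derivatives
were first obtained on time scales with an affine jump operator
\cite{FT,MT}. Ferreira, Malinowska and Torres \cite{FMT} treated
arbitrary time scales by applying the weak maximum principle of \cite{HZ}
to a chain of $r$ integrators, and more general maximum principles are
now available \cite{BT}. These works fix the order $r$ and describe the
minimizers. The size of the minimum has been studied on real intervals.
A rest-to-rest transfer from $0$ to $1$ on $[0,1]$ requires
$\|y^{(r)}\|_\infty\ge4^{r-1}(r-1)!$, and this is sharp \cite{Lou,Sch}.
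The same rate $(4r/e)^r$ governs the higher-order Wirtinger constants
\cite{BW}; for fixed order and short intervals see \cite{Sei,TZ}. We know
of no such result for large order on a general time scale.

It is observed in \cite[Remark~1]{FMT} that the problem of order $r$ is
nontrivial only when there are at least $2r+1$ points. An infinite
compact time scale $\T$ thus carries a problem of every order, and we ask
what the sequence $m_r$ of rest-to-rest costs reveals about $\T$. We show
that it determines the upper box dimension (Theorem~\ref{thm:bounds} and
Corollary~\ref{cor:dim}) and the Lebesgue measure
(Theorem~\ref{thm:main}(a)). If $|\T|=0$ and $\T$ has a continuous,
nonzero local Minkowski content in dimension $d\in(0,1)$, it also
determines the total content (Theorem~\ref{thm:main}(b)). In that case
the factor $4$ of the interval persists exactly when $d\ge1/2$. For
$d<1/2$ it is replaced by a larger number, given by a product over the
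roots of $s\tan\pi s=d\tan\pi d$.


\section{Preliminaries}

We use the time scale calculus of \cite{BP}, with jump operators
$\sigma,\rho$ and graininess $\mu$. Throughout, $\T$ is compact and
infinite, $a=\min\T$, $b=\max\T$, $\ell=b-a$, and
$[s,t]_\T=[s,t]\cap\T$. The \emph{gaps} of $\T$ are the nonempty
intervals $(t,\sigma(t))$. We write $|X|$ for the Lebesgue measure of a
set $X$, and $x^+=\max\{x,0\}$. The delta integral from $s$ to $t$ is the
integral over $[s,t)\cap\T$ against Lebesgue measure plus a mass
$\mu(\tau)$ at each $\tau$. The norms $\|\cdot\|_p$ refer to this
measure. The class $C^r_{prd}$ consists of the functions whose delta
derivatives of order less than $r$ are continuous and whose $r$th delta
derivative is piecewise rd-continuous.

The Taylor monomials are $h_0=1$ and
$h_{k+1}(t,s)=\int_s^th_k(\tau,s)\Delta\tau$. For $s\le t$ in $\T$, the
exponential $e_z(t,s)$ is the entire function (see \cite{BG,BP})
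\begin{equation}\label{eq:E}
E_{s,t}(z)=\sum_{k\ge0}h_k(t,s)z^k
=e^{z|[s,t]_\T|}\prod_{s\le\tau<t}\bigl(1+\mu(\tau)z\bigr).
\end{equation}
It satisfies $E_{s,t}E_{t,t'}=E_{s,t'}$, and its delta derivative in $s$
is $-zE_{\sigma(s),t}$. By \eqref{eq:E}, the numbers $h_k(t,s)$ lie in
$[0,(t-s)^k/k!]$ and do not decrease when $[s,t]$ is enlarged. In
particular, $|E_{s,t}(z)|\le E_{s,t}(|z|)\le E_{a,b}(|z|)$.

Let $T_r$ be the Chebyshev polynomial of degree $r$. V.~Markov's
inequality \cite{Riv} implies that a real polynomial $f$ of degree at
most $r$ satisfies $|f^{(j)}(-1)|\le T_r^{(j)}(1)\max_{[-1,1]}|f|$ for all
$j$. From $T_r(\cosh x)=\cosh rx$ we get $T_r(5)\le10^r$ and
$T_r(1+x)\le e^{r\sqrt{2x}}$ for $x\ge0$.

We need two facts about subharmonic functions $v_n$ on a plane domain
\cite[Theorem~4.1.9]{Hor}.
\begin{itemize}
\item[(S1)] If the $v_n$ are locally uniformly bounded above, then either
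$v_n\to-\infty$ locally uniformly, or a subsequence converges in
$L^1_{loc}$ and almost everywhere to a subharmonic function.
\item[(S2)] If $v_n\to v$ in $L^1_{loc}$ with $v$ subharmonic, and $g\ge v$
is continuous on a compact set $X$, then $v_n\le g+o(1)$ uniformly on $X$.
\end{itemize}
Under the bound in (S1), convergence almost everywhere to a subharmonic
function therefore implies convergence in $L^1_{loc}$. An inequality
between subharmonic functions that holds almost everywhere holds
everywhere.


\section{Main results}

Fix $p\in[1,\infty]$. For $r\ge2$ put $n=r-1$ and $b_r=\rho^{r-1}(b)$.
Note that $\T$ has at most $r-1$ points to the right of $b_r$. We call
$y\in C^r_{prd}$ \emph{admissible} if
\begin{equation}\label{eq:bc}
y(a)=0,\qquad y(b_r)=1,\qquad
y^{\Delta^j}(a)=y^{\Delta^j}(b_r)=0\quad(1\le j\le r-1),
\end{equation}
and we study
\begin{equation}\label{eq:prb}
m_r=\inf_{y\text{ admissible}}
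\left(\int_a^{b_r}\bigl|y^{\Delta^r}(t)\bigr|^p\Delta t\right)^{1/p},
\end{equation}
with the essential supremum if $p=\infty$. For $1<p<\infty$ this is the
problem of \cite{FMT} with Lagrangian $|y^{\Delta^r}|^p$.

For $\beta\in\T$, $\beta>a$, put
\[
F_{u,\beta}(z)=\int_a^\beta u(t)E_{\sigma(t),\beta}(z)\Delta t .
\]
If $y$ has zero initial data and $u=y^{\Delta^r}$, Taylor's formula shows
that the coefficient of $z^k$ in $F_{u,b_r}$ is $y^{\Delta^{n-k}}(b_r)$,
$0\le k\le n$. Thus $y$ is admissible if and only if
\begin{equation}\label{eq:mom}
F_{u,\beta}(z)=z^n+O(z^{n+1})
\end{equation}
holds with $\beta=b_r$. Extending $u$ by zero from $[a,\beta)$ to
$[a,\beta')$ multiplies $F_{u,\beta}$ by $E_{\beta,\beta'}=1+O(z)$, and so
preserves \eqref{eq:mom}.

By a \emph{functional} we mean a map $L(\sum f_jz^j)=\sum_{j=0}^nl_jf_j$
on power series, with $l_j\in\R$. It is \emph{monic} if $l_n=1$. To $L$
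corresponds the generalized polynomial
\[
P_{L,\beta}(t)=L(E_{\sigma(t),\beta})
=\sum_{j=0}^nl_jh_j(\beta,\sigma(t)),\qquad t\in[a,\beta)\cap\T .
\]
For $p=2$, the Euler--Lagrange equation of \cite{FMT} says that
$y^{\Delta^r}=P_{L,b_r}$ for some $L$.


\subsection{Bounds on an arbitrary time scale}

The first lemma is the usual duality for moment problems.

\begin{lem}\label{lem:dual}
Let $a<\beta\le b_r$. If $\|P_{L,\beta}\|_1\ge\eta>0$ for every monic $L$,
then $m_r\le2\ell^{1/p}/\eta$.
\end{lem}

\begin{proof}
The linear map $P_{L,\beta}\mapsto l_n$ is well defined and has norm at
most $1/\eta$ on a subspace of $L^1$. By the Hahn--Banach theorem there
is $u$ with $\|u\|_\infty\le1/\eta$ and $L(F_{u,\beta})=l_n$ for all $L$,
which is \eqref{eq:mom}. Approximate $u$ in $L^1$ by continuous functions
with the same bound. The map sending $u$ to the first $r$ coefficients of
$F_{u,\beta}$ has finite rank, so it has the same range on continuous
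functions as on $L^1$. The error in \eqref{eq:mom} can therefore be
removed by a uniformly small continuous correction. We obtain a
continuous solution with $\|u\|_\infty\le2/\eta$, which we extend by zero
and integrate $r$ times.
\end{proof}

The second lemma is a Markov inequality for generalized polynomials.

\begin{lem}\label{lem:markov}
Let $R>0$ satisfy $E_{a,\beta}(2R)\ge2\cdot10^rE_{a,\beta}(R)$. Then, for
every functional $L$ and every $\varrho>0$,
\[
\sum_{j=0}^n|l_j|\varrho^{-j-1}\le2\,T_r(1+4R/\varrho)\,\|P_{L,\beta}\|_1 .
\]
\end{lem}

\begin{proof}
Put $E=E_{a,\beta}$, $\Psi(x)=\sum l_jx^{j+1}$ and
$S=\max_{[0,1/(2R)]}|\Psi|$. Markov's inequality gives
$|\Psi^{(j)}(0)|\le(4R)^jT_r^{(j)}(1)S$, and hence
\begin{equation}\label{eq:mk}
\sum|l_j|\varrho^{-j-1}\le T_r(1+4R/\varrho)\,S .
\end{equation}
Let $w\ge2R$. The delta derivative in $t$ of
$E_{t,\beta}(z)/E_{t,\beta}(w)$ is
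$(w-z)E_{\sigma(t),\beta}(z)/E_{t,\beta}(w)$. We integrate, divide by
$w-z$ and apply $L$ in the variable $z$:
\[
\Psi(1/w)=\int_a^\beta\frac{P_{L,\beta}(t)}{E_{t,\beta}(w)}\Delta t
+\frac1{E(w)}L\left(\frac{E(z)}{w-z}\right).
\]
The integral has modulus at most $\|P_{L,\beta}\|_1$, since
$E_{t,\beta}(w)\ge1$. By Cauchy's estimates on $|z|=R$ and \eqref{eq:mk}
with $\varrho=R$, the last term has modulus at most
$10^rSE(R)/E(2R)\le S/2$. Thus $S\le2\|P_{L,\beta}\|_1$, and
\eqref{eq:mk} completes the proof.
\end{proof}

Let $\delta_k$ be the largest $\delta$ such that $\T$ contains $k+1$
points with mutual distances at least $\delta$.

\begin{thm}\label{thm:bounds}
For every infinite compact time scale and every $r\ge2$,
\[
\frac{\ell^{1/p-1}}{15^{r-1}\,\delta_1\delta_2\cdots\delta_{r-1}}
\le m_r\le2\ell^{1/p}\left(\frac8{\delta_{9r}}\right)^r .
\]
\end{thm}

\begin{proof}
Let $R=1/\delta_{9r}$. Since
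$\log\frac{1+2x}{1+x}\ge\min\{x,1\}\log\frac32$ for $x\ge0$, formula
\eqref{eq:E} gives $E_{s,t}(2R)\ge\frac32E_{s,t}(R)$ whenever
$t-s\ge1/R$. The set $[a,b_r]_\T$ contains $8r+1$ points with mutual
distances at least $1/R$, and $(3/2)^{8r}\ge2\cdot10^r$. So
Lemma~\ref{lem:markov} applies with $\beta=b_r$. Multiplying its
conclusion by $\varrho^r$ and letting $\varrho\to0$, we get
$1\le(8R)^r\|P_{L,b_r}\|_1$ for monic $L$. The upper bound follows from
Lemma~\ref{lem:dual}.

The $j$th longest gap has length at most $\delta_j$, as one sees by taking
$b$ and the left endpoints of the $j$ longest gaps. In particular, fewer
than $n$ gaps are longer than $\delta_n$. For any $\delta>\delta_n$, a
greedy choice covers $\T$ by at most $n$ intervals $[t,t+\delta)$. Hence
the union of $\T$ and the gaps of length at most $\delta_n$ has measure at
most $2n\delta_n$. By \eqref{eq:E},
\[
h_n(b,a)\le\delta_n^nE_{a,b}(1/\delta_n)
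\le\delta_n^ne^{2n}\prod_{j=1}^n\frac{2\delta_j}{\delta_n}
\le15^n\delta_1\cdots\delta_n .
\]
Finally, \eqref{eq:mom} implies
$1\le h_n(b,a)\|u\|_1\le h_n(b,a)\ell^{1-1/p}\|u\|_p$.
\end{proof}


\subsection{An extremal subharmonic function}

For $0<d<1/2$ put $c=d\tan\pi d$, and let $d=s_0<s_1<\cdots$ be the
positive roots of $s\tan\pi s=c$. Then $j<s_j<j+1/2$, and for $j\ge1$ the
number $j(s_j-j)$ stays between two positive constants. With $\gamma$
denoting Euler's constant, define
\begin{equation}\label{eq:Lambda}
\Lambda(d)=
\begin{cases}
4, & 1/2\le d\le1,\\[1mm]
\displaystyle\Bigl(\Gamma(1-d)\,e^{-\gamma d}
\prod_{j\ge0}\frac{e^{d/s_j}}{1+d/s_j}\Bigr)^{1/d}, & 0<d<1/2 .
\end{cases}
\end{equation}

\begin{lem}\label{lem:Lambda}
If $0<d<1/2$, then $d\log(\Lambda(d)/4)\ge(1/2-d)^3$. In particular,
$\Lambda(d)>4$.
\end{lem}

\begin{proof}
The $s_j^2$ are the eigenvalues of $-y''$ with $y'(0)=y'(\pi)+cy(\pi)=0$.
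The trace of the Green function is
$\sum s_j^{-2}=\int_0^\pi(\pi-x+1/c)\dd x=\pi^2/2+\pi/c$. Hence
$d\log(\Lambda(d)/4)=g(d)-\sum\varphi(d/s_j)$, where
$\varphi(x)=\log(1+x)-x+x^2/2$ is increasing and
\[
g(d)=\log\Gamma(1-d)-(\gamma+\log4)d+\frac{\pi^2d^2}4
+\frac{\pi d}2\cot\pi d .
\]
For $d=1/2$ and $s_j=j+1/2$, the second line of \eqref{eq:Lambda} equals
$4$ by Wallis' formula. Thus $g(1/2)=\sum\varphi(1/(2j+1))$.

Let $\eta=1/2-d$. We have $\tan\pi(j+1/2-s_j)=(s_j/d)\tan\pi\eta$, so
$j+1/2-s_j\le\eta s_j/d$ by concavity of the arctangent. This means that
$d/s_j\le1/(2j+1)$, whence $d\log(\Lambda(d)/4)\ge g(d)-g(1/2)$. Taylor's
formula, with $(\log\Gamma)'''\ge-14\zeta(3)>-18$ on $[1/2,1]$, and the
partial fraction expansion of the tangent give
\[
\log\frac{\Gamma(1/2+\eta)}{\Gamma(1/2)}
\ge-(\gamma+\log4)\eta+\frac{\pi^2\eta^2}4-3\eta^3,
\qquad
\pi\tan\pi\eta\ge\pi^2\eta+\frac{32\eta^3}{1-4\eta^2}.
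\]
Therefore $g(d)-g(1/2)\ge8\eta^3/(1+2\eta)-3\eta^3\ge\eta^3$.
\end{proof}

For $0<d\le1$ let
\[
H(z)=\re z^d\quad(|\arg z|\le\pi),\qquad
\kappa=\frac1d\log(ed)-\log\Lambda(d).
\]
The function $H$ is continuous and subharmonic. Indeed, for $d<1$,
\begin{equation}\label{eq:H}
H(z)=\int_0^\infty\log|1+z/x|\dd\nu(x),\qquad
\nu([0,x])=\frac{\sin\pi d}\pi x^d .
\end{equation}
Moreover, $H$ is positive on $\C\setminus\{0\}$ exactly when $d<1/2$. This
is the source of the two cases.

\begin{lem}\label{lem:V}
For $0<d\le1$ there is a function $V$ with the following properties.
\begin{itemize}
\item[(i)] $V-\log|z|$ is continuous and subharmonic in $\C$, with value
$\kappa$ at $0$.
\item[(ii)] $V\le H^+$, and $V-H^+\to0$ as $z\to\infty$.
\item[(iii)] If $d\ge1/2$, then $V-\log|z|$ is harmonic where $V<H^+$. If
$d<1/2$, then
\[
V(z)=\log|z|+\kappa+\int_0^\infty\log|1+z/x|\,\psi(x)\dd\nu(x),
\qquad\psi(x)=\frac{V^+(-x)}{H(-x)} .
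\]
\end{itemize}
\end{lem}

\begin{proof}
\emph{The case $d\ge1/2$.} For $\re q>0$ put
\[
z=(q/d)^{1/d}(1-q^{-2}),\qquad \zeta=\frac{q-1}{q+1},\qquad
V(z)=\frac{\re q}d+\log|\zeta| .
\]
The expression
$\zeta z'(\zeta)/z=\frac q{2d}+(1-\frac1{2d})\frac1q$ has positive real
part, so $\zeta\mapsto z$ is starlike and univalent in the unit disc. For
$q=\pm i\xi$, $\xi>0$, we have
$z=e^{\pm i\pi/(2d)}(\xi/d)^{1/d}(1+\xi^{-2})$. The image is thus the
plane minus two radial slits on the rays $\arg z=\pm\pi/(2d)$, whose tips
correspond to $\xi^2=2d-1$. For $d=1/2$ the slits coincide. The function
$V$ extends continuously by $0$ to the slits. Off them $V-\log|z|$ is
harmonic, with value $1/d+\log(d^{1/d}/4)=\kappa$ at $0$.

Differentiation gives $z\frac{\mathrm d}{\mathrm dz}(q/d+\log\zeta)=q$,
that is,
\[
\frac{\partial V}{\partial\log|z|}=\re q,\qquad
\frac{\partial V}{\partial\arg z}=-\im q .
\]
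When a slit is crossed counterclockwise, $\im q$ jumps down. Hence $V$ is
subharmonic across the slits, the tips being removable by continuity.

Let $z\to\infty$. In the sector $|\arg z|<\pi/(2d)$ we have $q\to\infty$
and $z^d=(q/d)(1-q^{-2})^d=q/d+o(1)$. In the complementary sector, which
is present if $d>1/2$, we have $q\to0$ and $H^+=0$. In both,
$V-H^+\to0$. Since $V$ is radially nondecreasing, $V\le0=H^+$ on the
whole rays $\arg z=\pm\pi/(2d)$. The maximum principle in each sector
gives $V\le H^+$, with equality on the slits.

\emph{The case $d<1/2$.} On the negative axis, (iii) is a Wiener--Hopf
equation in the variable $\log x$. We write down its solution and verify
it directly. Let
\[
B(w)=\frac1{w+s_0}\prod_{j\ge1}\frac{w+j}{w+s_j},\qquad
\Phi(w)=\frac{\pi d}{cB(0)}\cdot\frac{B(w)}{w-d}.
\]
The partial products of $B$ have interlacing zeros and poles, so their
residues are positive, with sum $1$. In the limit,
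$B(w)=\sum\beta_j/(w+s_j)$ with $\beta_j\ge0$ and $\sum\beta_j\le1$.
Consequently, with $s$ running over $d,-s_0,-s_1,\ldots$,
\[
\Phi(w)=\sum_s\frac{a_s}{w-s},\qquad
\sum_sa_s=0,\qquad\sum_s|sa_s|<\infty,\qquad a_s\le0\quad(s\ne d),
\]
and $a_d=\pi\cot(\pi d)B(d)/B(0)$. Also $\Phi(0)=-\pi/c$, and
$\Phi(-k)=0$ for $k=1,2,\ldots$. The function $\phi(x)=\sum a_sx^s$ is
Lipschitz on $[1,\infty)$, with $\phi(1)=0$ and $0\le\phi(x)\le a_dx^d$.
Define
\begin{equation}\label{eq:U}
U(z)=\log|z|+\frac{\Phi'(0)}{\Phi(0)}
+\frac c\pi\int_1^\infty\log|1+z/x|\,\phi(x)\frac{\mathrm dx}x .
\end{equation}
Then $U-\log|z|$ is continuous and subharmonic.

For $|z|>1$, $|\arg z|<\pi$ and noninteger $s<1$,
\[
\int_1^\infty\log(1+z/x)x^{s-1}\dd x
=\frac{\pi z^s}{s\sin\pi s}-\frac{\log z}s-\frac1{s^2}
+\sum_{k\ge1}\frac{(-z)^{-k}}{k(s+k)} .
\]
For $0<s<1$ this follows from $\int_1^\infty=\int_0^\infty-\int_0^1$, and
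for the other $s$ by analytic continuation. Multiply by $a_s$ and sum.
All series converge absolutely, because $k|s+k|$ and $|\cos\pi s|$ are
bounded below and $s\sin\pi s=c\cos\pi s$. The last term contributes
nothing, since $\sum a_s/(s+k)=-\Phi(-k)=0$. The two middle terms
contribute $\Phi(0)\log z+\Phi'(0)$, which cancels the first two terms of
\eqref{eq:U}. Therefore
\begin{equation}\label{eq:Useries}
U(z)=\sum_s\frac{a_s}{\cos\pi s}\re z^s
=\frac{a_d}{\cos\pi d}H(z)+O(|z|^{-d}),\qquad|z|>1 .
\end{equation}
By continuity, $U(-x)=\phi(x)$ for $x\ge1$.

By \eqref{eq:U}, the function $\xi\mapsto U(-e^\xi)$ is concave for
$\xi<0$. It is $C^1$ near $0$, because the density $\phi(x)/x$, extended
by zero to $x<1$, is Lipschitz. It vanishes at $0$ and is nonnegative to
the right, so its derivative at $0$ is nonnegative. By concavity,
$U(-x)\le0$ for $0<x<1$.

Now put $V(z)=U(z/x_0)$, where
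\[
x_0^d=\frac{a_d}{\cos\pi d}=\frac\pi{\sin\pi d}\frac{B(d)}{B(0)} .
\]
By \eqref{eq:Useries}, $V-H\to0$ at infinity. We have $V\le H$ on the
negative axis, and hence everywhere by the maximum principle. Since
$\psi(x)\dd\nu(x)=\frac c\pi V^+(-x)\dd x/x$, formula \eqref{eq:U} becomes
(iii) with the constant $\kappa'=1/d+B'(0)/B(0)-\log x_0$. Finally,
\[
ed\,e^{-d\kappa'}=\frac{\pi d}{\sin\pi d}\cdot
\frac{\prod_{j\ge1}(1+d/j)e^{-d/j}}{\prod_{j\ge0}(1+d/s_j)e^{-d/s_j}}
=\Lambda(d)^d
\]
by the Weierstrass product and the reflection formula for $\Gamma$. Thus
$\kappa'=\kappa$.
\end{proof}


\subsection{The asymptotic formula}

For $t\in[a,b]$ let $N_t(x)$ be the number of $\tau\in[t,b]_\T$ with
$\mu(\tau)\ge1/x$. For $0<d<1$ we consider the following hypothesis.
\begin{itemize}
\item[(M$_d$)] $|\T|=0$, the finite limit
$M(t)=\lim_{x\to\infty}x^{-d}N_t(x)$ exists for every $t\in[a,b]$, the
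function $M$ is continuous, and $M(a)>0$.
\end{itemize}

\begin{rem}
By \cite{LP}, the number $2^{1-d}M(t)/(1-d)$ is then the $d$-dimensional
Minkowski content of $[t,b]_\T$. This is the local content referred to in
the Introduction. The proof uses only (M$_d$) as stated.
\end{rem}

\begin{thm}\label{thm:main}
Let $\T$ be an infinite compact time scale and $1\le p\le\infty$.
\begin{itemize}
\item[(a)] With the value $+\infty$ if $|\T|=0$,
\[
\lim_{r\to\infty}\frac{m_r^{1/r}}r=\frac4{e|\T|} .
\]
\item[(b)] If $\T$ satisfies \textup{(M$_d$)} for some $d\in(0,1)$, then
\[
\lim_{r\to\infty}\frac{m_r^{1/r}}{r^{1/d}}
=\Lambda(d)\left(\frac{\sin\pi d}{\pi e\,d\,M(a)}\right)^{1/d} .
\]
\end{itemize}
\end{thm}

\begin{proof}
The $\delta_k/2$-neighborhood of $\T$ has measure at least $k\delta_k$. So
if $|\T|=0$, then $k\delta_k\to0$, and (a) follows from
Theorem~\ref{thm:bounds}.

We treat the remaining cases together. If $|\T|>0$, put $d=1$ and
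$\omega(t)=|[t,b]_\T|$. Under (M$_d$), put $\omega(t)=\pi M(t)/\sin\pi d$.
The function $\omega$ is continuous, nonincreasing and constant on the
closure of each gap, so it takes every value in $[0,\omega(a)]$ on $\T$.
Both assertions follow from
\begin{equation}\label{eq:goal}
\frac1n\log m_r-\frac1d\log\frac n{\omega(a)}\longrightarrow-\kappa .
\end{equation}
We prove the lower bound by passing to a limit of rescaled subharmonic
functions, as in the growth theory of entire functions \cite{Az}. The
upper bound uses the $\bar\partial$ method for division problems
\cite{Hor67}.

\medskip
\emph{Step 1: rescaled exponentials.} For a constant $A>0$ put
\[
R_n=(n/A)^{1/d},\qquad\theta=\omega/A,\qquad\E_{s,t}(z)=E_{s,t}(R_nz).
\]
We claim that, for fixed $s\le t$ in $\T$ and $z\notin(-\infty,0]$,
\begin{equation}\label{eq:lim}
\frac1n\log|\E_{s,t}(z)|\longrightarrow(\theta(s)-\theta(t))H(z).
\end{equation}
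If $d=1$, each term $\frac1n\log|1+\mu(\tau)R_nz|$ tends to $0$ and has
modulus at most $C(z)\mu(\tau)$. The claim then follows from \eqref{eq:E}
by dominated convergence. If $d<1$, we use the identity
\begin{equation}\label{eq:count}
\int_0^\infty\log|1+z/x|\dd N(x)
=\re\int_0^\infty\frac{zN(x)}{x(x+z)}\dd x,
\end{equation}
valid for nondecreasing $N$ with $0\le N(x)\le Cx^d$. The number of zeros
of $\E_{s,t}$ in $[-x,0]$, divided by $n$, is at most $Cx^d$ and tends to
$(\theta(s)-\theta(t))\nu([0,x])$. Dominated convergence and \eqref{eq:H}
give the claim.

Since $|\E_{s,t}(z)|\le\E_{a,b}(|z|)$, the functions in \eqref{eq:lim} are
locally bounded above, uniformly in $n,s,t$. Thus \eqref{eq:lim} also
holds in $L^1_{loc}(\C)$. Furthermore, for $t\in\T$ and
$z\notin(-\infty,0]$,
\begin{equation}\label{eq:sup}
\limsup_{n\to\infty}\ \sup_{s\in[t,b]_\T}\frac1n\log|\E_{s,b}(z)|
\le\theta(t)H^+(z).
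\end{equation}
To see this, divide $[t,b]_\T$ into finitely many pieces $[t',t'']_\T$ on
which $\theta$ varies by at most $\eps$. On each piece use
$|\E_{s,b}(z)|\le\E_{t',t''}(|z|)\,|\E_{t'',b}(z)|$ and \eqref{eq:lim},
and then let $\eps\to0$.

\medskip
\emph{Step 2: the lower bound.} Take $A=\omega(a)$. Choose $u_n$
satisfying \eqref{eq:mom} with $\beta=b$ and $\|u_n\|_p\le2m_r$. Put
\[
F_n(z)=\frac{F_{u_n,b}(R_nz)}{\|u_n\|_1},\qquad v_n=\frac1n\log|F_n| .
\]
The functions $v_n-\log|z|$ are subharmonic in $\C$. By Step~1 and the
maximum principle, they are locally uniformly bounded above. Their value
at $0$ is $\kappa_n=\log R_n-\frac1n\log\|u_n\|_1$. The lower bound in
\eqref{eq:goal} will follow from $\limsup\kappa_n\le\kappa$.

Suppose that $\limsup\kappa_n>\kappa$. By (S1), and (S2) with $X=\{0\}$,
a subsequence of $v_n$ converges almost everywhere to a function $v$ such
that $v-\log|z|$ is subharmonic and exceeds $\kappa$ at $0$. By
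\eqref{eq:sup}, $v\le H^+$.

If $d<1/2$, there is a further constraint on $v$:
\begin{equation}\label{eq:constraint}
(v-\vartheta H)^+\ \text{is subharmonic for every }\vartheta\in(0,1).
\end{equation}
Indeed, choose $t\in\T$ with $\theta(t)=\vartheta$. Splitting the integral
at $t$ gives $F_n=Y_n+\E_{t,b}Z_n$, where
\[
Y_n=\frac1{\|u_n\|_1}\int_t^bu_n(\tau)\E_{\sigma(\tau),b}\,\Delta\tau,
\qquad
Z_n=\frac1{\|u_n\|_1}\int_a^tu_n(\tau)\E_{\sigma(\tau),t}\,\Delta\tau .
\]
By \eqref{eq:sup}, $\limsup\frac1n\log|Y_n|\le\vartheta H$ almost
everywhere. By (S1), along a further subsequence $\frac1n\log|Z_n|\to w$
almost everywhere, with $w$ subharmonic or identically $-\infty$. The
triangle inequality and \eqref{eq:lim} give
\[
v\le\max\{\vartheta H,\vartheta H+w\},\qquad
\vartheta H+w\le\max\{v,\vartheta H\}
\]
almost everywhere. Hence the subharmonic functions $\max\{v,\vartheta H\}$
and $\vartheta H+w^+$ coincide, which proves \eqref{eq:constraint}.

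For any $d$, let $D=(v-\log|z|)-(V-\log|z|)$. This function is upper
semicontinuous, $D(0)>0$, and $\limsup_{z\to\infty}D\le0$ by
Lemma~\ref{lem:V}(ii). It therefore attains a positive maximum on a
nonempty compact set. We reach a contradiction by showing that this set
is open. Let $z_0$ belong to it.

If $V-\log|z|$ is harmonic near $z_0$, then $D$ is constant near $z_0$ by
the maximum principle. This covers $d\ge1/2$, since $V(z_0)<H^+(z_0)$.
Otherwise $d<1/2$ and, by Lemma~\ref{lem:V}(iii), $z_0<0$ and
$V(z_0)\ge0$. Choose $\vartheta\in(0,1)$ with
$V(z_0)<\vartheta H(z_0)<v(z_0)$. Then $\psi<\vartheta$ near $-z_0$, so
$\vartheta H-V$ is subharmonic near $z_0$. By \eqref{eq:constraint}, so is
\[
\max\{D,\vartheta H-V\}=(v-\vartheta H)^++(\vartheta H-V).
\]
As $\vartheta H-V<D(z_0)$ near $z_0$, this function has a local maximum at
$z_0$. It is therefore constant near $z_0$, and so is $D$. This proves
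the lower bound.

\medskip
\emph{Step 3: test functions.} For the upper bound, fix $\beta\in\T$ with
$0<\omega(\beta)<\omega(a)$, and $0<A<\omega(a)-\omega(\beta)$. The set
$[\beta,b]_\T$ is infinite, so $\beta\le b_r$ for all $r$. From now on we
work on $[a,\beta]_\T$ and put $\theta=(\omega-\omega(\beta))/A$. This
does not affect \eqref{eq:lim}, and $\theta(\beta)=0$, $\theta(a)>1$.

Let $K>0$. We construct functions $f_n$, holomorphic in $|z|<2K$, such
that
\begin{itemize}
\item[(T1)] $f_n(z)=e^{n\kappa}z^n+O(z^{n+1})$, and
$\frac1n\log|f_n|\to V$ in $L^1_{loc}$;
\item[(T2)] for each $t\in[a,\beta]_\T$, the quotient $f_n/\E_{t,\beta}$
is holomorphic in $\Omega_t=\{z:|z|<2K,\ V(z)>\theta(t)H^+(z)\}$.
\end{itemize}
Note that $H\ge V>0$ on $\Omega_t$.

If $d\ge1/2$, then $\Omega_t$ misses the negative axis, so (T2) is
automatic. By the Riesz decomposition, for $|z|<2K$,
\[
V(z)=\log|z|+\kappa+\re g(z)+\int\log|1-z/\zeta|\dd\lambda(\zeta),
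\]
where $g$ is holomorphic, $g(0)=0$, and $\lambda$ is a finite positive
measure on a compact part of the slits. Choose finitely many points
$\zeta_{j,n}$ in that compact set so that the measures with mass $1/n$ at
each $\zeta_{j,n}$ converge weakly to $\lambda$. Put
$f_n=z^ne^{n(\kappa+g)}\prod_j(1-z/\zeta_{j,n})$. The functions
$\frac1n\log|f_n|$ are locally uniformly bounded above and tend to $V$ off
the slits, which gives (T1).

If $d<1/2$, put $x_\tau=1/(\mu(\tau)R_n)$ for right-scattered
$\tau<\beta$, and
\[
f_n(z)=e^{n\kappa}z^n\prod_{\tau:\ \theta(\tau)<\psi(x_\tau)}(1+z/x_\tau).
\]
If $\tau\ge t$ and $-x_\tau\in\Omega_t$, then
$\psi(x_\tau)>\theta(t)\ge\theta(\tau)$. So every factor of
$\E_{t,\beta}$ that vanishes in $\Omega_t$ occurs in $f_n$, and (T2)
holds. By (M$_d$), for $0\le\vartheta\le\theta(a)$ and $x>0$,
\[
\frac1n\#\{\tau:\theta(\tau)\le\vartheta,\ x_\tau\le x\}
\longrightarrow\vartheta\,\nu([0,x]).
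\]
Thus the points $(\theta(\tau),x_\tau)$, with weights $1/n$, converge
vaguely to the measure $\mathrm d\vartheta\otimes\nu$. Since $\psi$ is
continuous with values in $[0,1]$, the number of selected $x_\tau\le x$,
divided by $n$, tends to $\int_0^x\psi\dd\nu$. It is also at most $Cx^d$.
Now \eqref{eq:count} and Lemma~\ref{lem:V}(iii) give (T1), exactly as in
Step~1.

\medskip
\emph{Step 4: division.} Let $\eps>0$ and $\D=\{|z|<K\}$. Choose an
integer $J\ge K^d/\eps$ and points $\beta=t_0>t_1>\cdots>t_J>a$ of $\T$
with $\theta(t_j)=j/J$. Put $\Pi_j=\E_{t_j,\beta}$. We claim that, for
large $n$,
\begin{equation}\label{eq:div}
f_n=\sum_{j=0}^{J-1}\Pi_jQ_j,\qquad|Q_j|\le Ce^{5\eps n}\quad\text{in }\D,
\end{equation}
with $Q_j$ holomorphic in $\D$ and $C$ independent of $n$.

Let $W_j=V-(j/J)H^+$. Put $X_0=\C$ and $\chi_0=1$. For $j\ge1$ put
$X_j=\{W_j\ge\eps\}$, and take a smooth $\chi_j:\C\to[0,1]$, independent
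of $n$, that is supported in $X_j$ and equals $1$ where $W_j\ge2\eps$.
Then $X_{j+1}\subset X_j$, and $\chi_J=0$ because $V\le H^+$.

By (T1), (T2) and \eqref{eq:lim}, the functions $\frac1n\log|f_n/\Pi_j|$
are subharmonic in $\Omega_{t_j}$ and converge there in $L^1_{loc}$ to the
continuous function $W_j$. For $j=0$ they are subharmonic and converge to
$V$ in the whole disc $|z|<2K$. Hence (S2) gives, for large $n$,
\begin{equation}\label{eq:quot}
|f_n/\Pi_j|\le e^{n(W_j^++\eps)}\quad\text{on }X_j\cap\overline\D .
\end{equation}
Let $g_j$ be the convolution of $1/(\pi z)$ with the function equal to
$(f_n/\Pi_j)\bar\partial\chi_j$ in $\D$ and to $0$ outside. Where
$\bar\partial\chi_j\ne0$ we have $\eps\le W_j\le2\eps$, so
$|g_j|\le Ce^{3\eps n}$. The functions $G_j=\chi_jf_n/\Pi_j-g_j$ are
holomorphic in $\D$, with $G_0=f_n$ and $G_J=0$. Since
$\Pi_{j+1}=\E_{t_{j+1},t_j}\Pi_j$, the identity in \eqref{eq:div} holds
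with
\[
Q_j=G_j-\E_{t_{j+1},t_j}G_{j+1}
=(\chi_j-\chi_{j+1})\frac{f_n}{\Pi_j}-g_j+\E_{t_{j+1},t_j}\,g_{j+1}.
\]
A point of $\D$ where $\chi_j\ne\chi_{j+1}$ lies in $X_j$ and satisfies
$W_{j+1}<2\eps$, and hence $W_j<3\eps$. By \eqref{eq:quot}, the first term
on the right has modulus at most $e^{4\eps n}$. Also
$|\E_{t_{j+1},t_j}|\le\E_{t_{j+1},t_j}(K)\le e^{2\eps n}$ in $\D$ for
large $n$. This proves \eqref{eq:div}.

\medskip
\emph{Step 5: the upper bound.} Define $K_0$ by
$(\theta(a)-1)(2^d-1)K_0^d=3$. Given $\eps>0$, carry out Steps~3 and~4
with $K=8K_0/\eps^2$. Put $R=K_0R_n$ and $\varrho=KR_n$, so that
$T_r(1+4R/\varrho)\le e^{\eps r}$. By \eqref{eq:lim}, for large $n$ and
every $j$,
\[
E_{a,t_j}(2R)/E_{a,t_j}(R)\ge e^{3n+o(n)}\ge2\cdot10^r .
\]
Let $L$ be monic, and define functionals by $L_j(f)=L(E_{t_j,\beta}f)$.
Then $P_{L_j,t_j}$ is the restriction of $P_{L,\beta}$ to $[a,t_j)\cap\T$.
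Lemma~\ref{lem:markov} and Cauchy's estimates give, for $f$ holomorphic in
$|z|<\varrho$,
\[
|L_j(f)|\le2\varrho\,e^{\eps r}\|P_{L,\beta}\|_1\sup_{|z|<\varrho}|f(z)| .
\]
By (T1) and \eqref{eq:div},
\[
e^{n\kappa}R_n^{-n}=L\bigl(f_n(z/R_n)\bigr)
=\sum_{j=0}^{J-1}L_j\bigl(Q_j(z/R_n)\bigr)
\le e^{7\eps n}\|P_{L,\beta}\|_1
\]
for all $n$ beyond a threshold independent of $L$. Lemma~\ref{lem:dual}
yields $m_r\le2\ell^{1/p}R_n^ne^{n(7\eps-\kappa)}$. Letting $\eps\to0$,
$\omega(\beta)\to0$ and $A\to\omega(a)$, we obtain the upper bound in
\eqref{eq:goal}.
\end{proof}

\begin{rem}
Continuity of $M$ cannot be dropped from (b). For
$\T=\{0\}\cup\{1/k:k\ge1\}$ and $d=1/2$ we have $M(0)=1$ and $M(t)=0$ for
$t>0$. Here $b_r=1/r$, so $m_r\ge1/h_n(1/r,0)\ge n!\,r^n$. Hence
$\liminf m_r^{1/r}/r^2\ge1/e$, whereas the formula in (b) gives the
smaller number $16/(\pi e)^2$.
\end{rem}


\subsection{Corollaries}

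We write $\overline{\dim}_B$ and $\underline{\dim}_B$ for the upper and
lower box dimensions, and put $1/0=\infty$.

\begin{cor}\label{cor:dim}
For every infinite compact time scale,
\[
\liminf_{r\to\infty}\frac{\log m_r}{r\log r}=\frac1{\overline{\dim}_B\T}.
\]
If the box dimension of $\T$ exists, the lower limit is a limit.
\end{cor}

\begin{proof}
By the definition of the box dimensions through separated sets, the lower
and upper limits of $\log(1/\delta_k)/\log k$ are $1/\overline{\dim}_B\T$
and $1/\underline{\dim}_B\T$. As $\delta_k$ is monotone, they are the same
along multiples of $9$. Apply Theorem~\ref{thm:bounds}.
\end{proof}

For the middle-third Cantor set, Theorem~\ref{thm:bounds} shows more
precisely that $m_r^{1/r}/r^{\log3/\log2}$ stays between two positive
constants. We make no claim about its convergence. The next time scale
has the critical dimension $1/2$.

\begin{cor}
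Let $\T$ be the zero set in $[0,1]$ of a standard Brownian motion, and let
$\mathcal L_t$ be its local time at $0$, normalized as in Tanaka's
formula. Then, almost surely,
\[
\lim_{r\to\infty}\frac{m_r^{1/r}}{r^2}=\frac8{\pi e^2\mathcal L_1^2}.
\]
\end{cor}

\begin{proof}
Almost surely $|\T|=0$, $\mathcal L$ is continuous, and $\mathcal L_1>0$.
By L\'evy's theorem \cite[Chapter~XII, \S2]{RY}, almost surely for all
$t$, the number of excursion intervals in $[0,t]$ of length at least
$\eps$, multiplied by $\sqrt{\pi\eps/2}$, tends to $\mathcal L_t$ as
$\eps\to0$. Thus (M$_{1/2}$) holds with
$M(t)=\sqrt{2/\pi}\,(\mathcal L_1-\mathcal L_t)$.
\end{proof}


\subsection{An example}

Let $\T\subset[0,1]$ be the Cantor set generated by the maps
$t\mapsto\lambda_1t$ and $t\mapsto1-\lambda_2(1-t)$, where
$\lambda_1,\lambda_2>0$, $g=1-\lambda_1-\lambda_2>0$, and
$\log\lambda_1/\log\lambda_2$ is irrational. Define $d$ and $h$ by
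\[
\lambda_1^d+\lambda_2^d=1,\qquad
h=-\lambda_1^d\log\lambda_1-\lambda_2^d\log\lambda_2 .
\]
We verify (M$_d$) by Lalley's renewal argument \cite{Lal}. We have
$N_0(x)=0$ for $x<1/g$ and $N_0(x)=N_0(\lambda_1x)+N_0(\lambda_2x)+1$
otherwise. This is a nonarithmetic renewal equation for
$e^{-d\xi}N_0(e^\xi)$, with mean $h$ and with a directly Riemann
integrable forcing term of integral $g^d/d$. The renewal theorem gives
$M(0)=g^d/(dh)$.

A copy of $\T$ scaled by $\lambda$ has gap count asymptotic to
$\lambda^dM(0)x^d$. For each $k$, the set $[t,1]_\T$ lies between two
unions of copies of generation $k$ that differ by at most one copy, and
only finitely many gaps separate these copies. Letting $k\to\infty$, we
see that $M(t)$ exists and is continuous. Theorem~\ref{thm:main} yields
\[
\lim_{r\to\infty}\frac{m_r^{1/r}}{r^{1/d}}
=\frac{\Lambda(d)}g\left(\frac{h\sin\pi d}{\pi e}\right)^{1/d}.
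\]
Every $d\in(0,1)$ occurs in this family. By Lemma~\ref{lem:Lambda}, the
factor $\Lambda(d)$ has its classical value $4$ if and only if
$\sqrt{\lambda_1}+\sqrt{\lambda_2}\ge1$.


\end{document}
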